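# A Linear Method for Identifying Active Manifolds, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a nondegenerate critical point of a convex partly smooth set, one proximal subproblem per iterate identifies the active manifold, while one linear subproblem may not. We ask how many linear subproblems are needed. For compact convex sets and feasible iterates we give a parameter-free procedure. On polytopes it eventually succeeds with at most $s+1$ subproblems, where $s$ is the dimension of the exposed face. We then consider convex hulls in $\mathbf R^n$ whose exposed face is a simplex with vertices on smooth manifolds of dimensions $m_0,\dots,m_s$, under second order and general position conditions. If $\sum(m_i+1)\le n$, the procedure succeeds with at most $s+1$ subproblems, and no memoryless Borel method succeeds with $s$. If $\sum(m_i+1)>n$, no deterministic method succeeds with any finite number. Both lower bounds concern arbitrarily small smooth deformations of the set, accessed only through linear subproblems.

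**Key words:** Active Constraint Identification, Partly Smooth, Linear Minimization Oracle, Convex Hull

**AMS Subject Classification:** Primary: 90C25, 65K05. Secondary: 52A20, 68Q25

## 1 Introduction

Suppose an algorithm for the problem
$$\min\{f(x):x\in C\},$$
with $C\subset\mathbf R^n$ compact and convex, produces feasible points $x_k$ converging to a critical point $\bar x$, and gradients $d_k$ converging to $\bar d$. The iterates need never reach the active manifold of $C$ at $\bar x$. One would like to place them there by an auxiliary computation that does not depend on how they were generated.

Al-Khayyal and Kyparisis [1] proposed the *linear subproblem*
$$F(g):=\operatorname{argmin}_p\{\langle g,p\rangle:p\in C\}. \tag{1}$$
They proved that $F(d_k)=\{\bar x\}$ for large $k$ when $\bar x$ is a strict critical point, meaning $-\bar d\in\operatorname{int}N_C(\bar x)$. Hare treated manifolds of any dimension by adding a quadratic term. The convex case of his result reads as follows.

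**Theorem 1.1** [12, Cor 2.9] *Let the convex set $C$ be partly smooth at $\bar x$ relative to $\mathcal M$, let $-\bar d\in\operatorname{rint}N_C(\bar x)$, and let $r>0$. If $(x_k,d_k)\to(\bar x,\bar d)$, then the minimizer of $\langle d_k,p\rangle+\frac r2|p-x_k|^2$ over $C$ lies in $\mathcal M$ for all large $k$.*

Two examples in [12] show that this fails for $r=0$. They concern a single linear subproblem, however. Since (1) is often far cheaper than a projection, it is natural to ask whether several linear subproblems can replace the quadratic term, and if so, how many.

In this paper we answer the question for two classes of sets. Let $s=\dim F(\bar d)$. The first class consists of sets with a sharp exposed face, and covers strict critical points and all nondegenerate critical points of polytopes. Here $s+1$ linear subproblems suffice, whatever the ambient dimension or the number of vertices.

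The second class consists of convex hulls for which $F(\bar d)$ is a simplex whose vertices move on smooth manifolds of dimensions $m_0,\dots,m_s$. Under the second order and general position conditions of Definition 2.3, the answer is decided by
$$\nu:=\sum_{i=0}^s(m_i+1).$$

- If $\nu\le n$, then $s+1$ subproblems suffice. This is optimal among Borel methods that treat each iterate separately.
- If $\nu>n$, then no finite number suffices for any deterministic method, even one that remembers all its earlier subproblems.

In the lower bounds the method knows the set up to an arbitrarily small smooth deformation, about which it learns only through (1). In this sense two linear subproblems identify the side of a cone, while no finite number identifies the side of a cylinder.

The closest earlier identification results concern particular algorithms. Frank–Wolfe with away steps reaches the optimal face of a polytope after a number of steps depending on the problem data, and maintains a convex decomposition of its iterate [10, 2, 8]. For sparse spike recovery, sliding Frank–Wolfe terminates finitely under a nondegeneracy condition, but also solves nonconvex subproblems [5]. Our procedure accepts any convergent feasible sequence and uses only (1) and linear algebra. For general convex minimization, accuracy $\varepsilon$ can be reached with $O(\log(1/\varepsilon))$ linear subproblems in fixed dimension [11], and lower bounds such as [9] concern rates in growing dimension. Our lower bounds concern exact membership in a manifold, in a fixed dimension.

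We borrow three ideas. Building an affine hull from solutions of linear programs goes back to [7] (see [18, §2] for a method with $2n$ calls). Querying the residual of a projection is the basic step of Wolfe's nearest point algorithm [19]. Changing the instance while the method runs is the resisting oracle technique of [15].

Notation is fixed in the next subsection. Section 2 gives the procedure and the identification result, Theorem 2.9. Section 3 proves the lower bounds, Theorems 3.1 and 3.2. Section 4 returns to the examples of [12].

### 1.1 Notation and Definitions

Throughout, $C\subset\mathbf R^n$ is compact and convex. We write $N_C$ for its normal cone, $\partial C$ for its boundary, $\operatorname{rint}$ for relative interior, and $\mathrm P_S$ for projection onto $S$. *Smooth* means $\mathcal C^\infty$, and subproblems are solved exactly.

A pair $(\bar x,\bar d)$ is *critical* if $\bar x\in F(\bar d)$, and *nondegenerate* if $-\bar d\in\operatorname{rint}N_C(\bar x)$. For convex sets, Lewis's notion of partial smoothness [14] takes the following form.

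**Definition 1.2 (Partly smooth)** *The set $C$ is* partly smooth *at $\bar x$ relative to a $\mathcal C^2$ manifold $\mathcal M\subseteq C$ through $\bar x$ if $N_C(\bar x)$ spans the normal space $N_{\mathcal M}(\bar x)$ and $N_C$ is continuous at $\bar x$ relative to $\mathcal M$.*

This *active manifold* is unique near $\bar x$ [13]. A sequence $p_k$ *identifies* it if $p_k\to\bar x$ and $p_k\in\mathcal M$ for all large $k$.

A *deformation* is a diffeomorphism $\Psi=\mathrm{id}+h$ of $\mathbf R^n$ with $h$ smooth and compactly supported. We call it *small* when $\|h\|_{\mathcal C^2}$ is small. If $C=\operatorname{conv}\mathcal A$, we put $C_\Psi:=\operatorname{conv}\Psi(\mathcal A)$.

## 2 Identifying Manifolds with Linear Subproblems

We begin with the two classes of critical pairs. The first is based on weak sharp minima [3].

**Definition 2.1 (Sharp pair)** *A critical pair $(\bar x,\bar d)$, with $F:=F(\bar d)$, is* sharp *if $\bar x\in\operatorname{rint}F$ and, for some $\alpha>0$,*
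$$\langle\bar d,p-\bar x\rangle\ge\alpha\operatorname{dist}(p,F)\quad\text{for all }p\in C.$$

At a sharp pair, $\langle g,p-\mathrm P_F(p)\rangle\ge(\alpha-|g-\bar d|)\operatorname{dist}(p,F)$ for $p\in C$. Hence
$$|g-\bar d|<\alpha\quad\Rightarrow\quad F(g)\subseteq F. \tag{2}$$
If $g$ is also orthogonal to $F-F$, then $F(g)=F$. Thus $N_C(\bar x)$ is a neighbourhood of $-\bar d$ in $(F-F)^\perp$. As $N_C$ is constant on $\operatorname{rint}F$, the pair is nondegenerate and $C$ is partly smooth at $\bar x$ relative to $\mathcal M=\operatorname{rint}F$.

**Example 2.2 (Polytopes and strict critical points)** On a polytope the inequality of Definition 2.1 holds at the vertices for small $\alpha$, and so everywhere by convexity. Moreover, nondegeneracy is equivalent to $\bar x\in\operatorname{rint}F$ [4]. So every nondegenerate pair of a polytope is sharp. A strict critical point of any $C$ gives a sharp pair with $F=\{\bar x\}$. □

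The second class allows curved manifolds.

**Definition 2.3 (Simple pair)** *Let $C=\operatorname{conv}\mathcal A$ have nonempty interior, with $\mathcal A$ compact. A critical pair $(\bar x,\bar d)$ with $\bar d\ne0$ is* simple *for $\mathcal A$ if:*

(i) *the minimizers of $\langle\bar d,\cdot\rangle$ over $\mathcal A$ are affinely independent points $a_0,\dots,a_s$ (the* atoms*), and $\bar x=\sum\lambda_ia_i$ with $\lambda_i>0$ and $\sum\lambda_i=1$;*

(ii) *near $a_i$ the set $\mathcal A$ is a smooth manifold of dimension $m_i\ge0$, with tangent space $T_i$ at $a_i$, and the restriction of $\langle\bar d,\cdot\rangle$ to it has positive definite Hessian at $a_i$; and*

(iii) *with $\nu=\sum(m_i+1)$, the subspace*
$$T:=\operatorname{span}\{a_i-a_0\}+T_0+\dots+T_s$$
*has dimension $\min\{\nu,n\}-1$.*

Conditions (i) and (ii) parallel the nondegenerate source condition of [6]. The space $T$ is the one in Terracini's lemma (see [17] for its role in convexity). Since $T\subseteq\bar d^\perp$, condition (iii) asks that $T$ be as large as possible. When working with simple pairs, we assume that the solver for (1) returns a point of $\mathcal A$, as it does if it returns extreme points.

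**Example 2.4 (Group sparsity)** Split the coordinates into blocks and let $C=\{x:\sum_b|x_b|\le1\}$, so $\mathcal A$ is the union of the unit spheres of the blocks. Take $\bar x\in\partial C$. Nondegeneracy means that, for some $\rho>0$, we have $\bar d_b=-\rho\,\bar x_b/|\bar x_b|$ on the nonzero blocks of $\bar x$ and $|\bar d_b|<\rho$ on the others. Such a pair is simple, with one atom in each nonzero block. Here $\nu$ is the total size of those blocks, so $\nu\le n$. □

One procedure serves both classes. Its first subproblem measures an optimality gap, and this gap sets the size of all later perturbations.

**Procedure 2.5** The input is $x\in C$ and $d\in\mathbf R^n$.

1. Put $g_0=d$, find $v_0\in F(g_0)$, and let $\gamma=\langle d,x-v_0\rangle$. If $\gamma=0$, return $x$. Otherwise set $j=0$.
2. Let $V_j$ be the affine hull of $v_0,\dots,v_j$ and let $q_j=\mathrm P_{V_j}(x)$. If $|x-q_j|\le\gamma^{1/3}$, return $q_j$.
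3. Find $v_{j+1}\in F(g_{j+1})$, where
$$g_{j+1}=d-\gamma^{2/3}\frac{x-q_j}{|x-q_j|}.$$
Increase $j$ by one and go to Step 2.

Our first lemma shows that each subproblem enlarges the affine hull.

**Lemma 2.6 (Leaving the hull)** *Whenever Step 3 is executed,*
$$\operatorname{dist}(v_{j+1},V_j)\ge|x-q_j|-\gamma^{1/3}>0.$$
*Hence the points $v_j$ are affinely independent and the procedure stops.*

**Proof:** Let $w=(x-q_j)/|x-q_j|$. Since $x\in C$, we have $\langle g_{j+1},v_{j+1}-x\rangle\le0$. Together with the optimality of $v_0$, this gives
$$\gamma^{2/3}\langle w,v_{j+1}-x\rangle\ge\langle d,v_{j+1}-x\rangle\ge-\gamma.$$
Every $v\in V_j$ satisfies $\langle w,x-v\rangle=|x-q_j|$. Therefore $\langle w,v_{j+1}-v\rangle\ge|x-q_j|-\gamma^{1/3}$. □

Next we describe $C$ near a simple pair. Choose smooth parametrizations $\psi_i$ of $\mathcal A$ with $\psi_i(0)=a_i$. Within their domains choose closed balls $Z_i\subset\mathbf R^{m_i}$ about $0$, so small that $\langle\bar d,\psi_i(\cdot)\rangle$ is strongly convex on $Z_i$ and the *patches* $\mathcal A_i:=\psi_i(Z_i)$ are disjoint.

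**Lemma 2.7 (Stability)** *Let $(\bar x,\bar d)$ be simple. There are $c,K>0$ such that the following hold for all $g$ near $\bar d$ and all small $\Psi$.*

(i) *On $\Psi(\mathcal A_i)$ the function $\langle g,\cdot\rangle$ has exactly one critical point $a_i(g,\Psi)$, which is its minimizer there. This point is $K$-Lipschitz in $g$ and tends to $a_i$ as $(g,\Psi)\to(\bar d,\mathrm{id})$.*

(ii) *For every $b\in\Psi(\mathcal A)$,*
$$\langle g,b\rangle-\min_{\Psi(\mathcal A)}\langle g,\cdot\rangle\ge c\min_i|b-a_i(g,\Psi)|^2.$$

(iii) *If $x$ is near $\bar x$ and $(x,g)$ is critical for $C_\Psi$, then $(x,g)$ is simple for $\Psi(\mathcal A)$, with atoms $a_0(g,\Psi),\dots,a_s(g,\Psi)$ and the same $m_i$.*

**Proof:** The functions $\langle g,\Psi(\psi_i(\cdot))\rangle$ are $\mathcal C^2$-close to $\langle\bar d,\psi_i(\cdot)\rangle$. So they are uniformly strongly convex on $Z_i$, with minimizers near $0$. This gives (i), and also (ii) for $b$ in the deformed patches. Off the patches, compactness shows that $\langle\bar d,\cdot\rangle$ exceeds its minimum by a positive margin. Half of this margin survives the perturbation, so (ii) follows on decreasing $c$.

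For (iii), note that by (ii) the point $x$ is a convex combination of those $a_i(g,\Psi)$ that minimize $\langle g,\cdot\rangle$. The $s+1$ points $a_i(g,\Psi)$ remain affinely independent, and the barycentric coordinates of $x$ are near the $\lambda_i$. These coordinates are therefore positive, so all $s+1$ points are minimizers. Nonempty interior, positive definite Hessians and maximal dimension of $T$ all persist under small perturbations. □

We abbreviate $a_i(g,\mathrm{id})$ to $a_i(g)$.

**Lemma 2.8 (The active manifold)** *A simple pair $(\bar x,\bar d)$ is nondegenerate, and $C$ is partly smooth at $\bar x$. If $\nu\le n$, the active manifold consists of the convex combinations $\sum\mu_ib_i$ with $b_i\in\mathcal A$ near $a_i$ and $\mu_i$ near $\lambda_i$. If $\nu>n$, it is a neighbourhood of $\bar x$ in $\partial C$.*

**Proof:** For $\zeta=(z_0,\dots,z_s,\mu)$ with $\sum\mu_i=1$, define
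$$\Phi(\zeta)=\sum\mu_i\psi_i(z_i).$$
The domain has dimension $\nu-1$. At $\bar\zeta=(0,\dots,0,\lambda)$ the derivative $L:=\nabla\Phi(\bar\zeta)$ has range $T$. For $\zeta$ near $\bar\zeta$ and $g$ near $\bar d$ we claim that
$$\Phi(\zeta)\in F(g)\quad\Leftrightarrow\quad\nabla\Phi(\zeta)^*g=0. \tag{3}$$
The forward implication holds for every $g$, as $\Phi$ maps into $C$. Conversely, the right side says that each $\psi_i(z_i)$ is the critical point $a_i(g)$ and that the values $\langle g,a_i(g)\rangle$ agree. By Lemma 2.7(ii) this common value is the minimum over $C$.

Suppose $\nu\le n$. Then $L$ is injective, so $\Phi$ maps a neighbourhood of $\bar\zeta$ onto a smooth manifold $\mathcal M$. By (3), for $p\in\mathcal M$ near $\bar x$ the cone $N_C(p)$ lies in $N_{\mathcal M}(p)$ and agrees with it in a fixed neighbourhood of $-\bar d$. This gives nondegeneracy and the spanning condition. It also shows that $-\bar d$ lies in the inner limit of $N_C(p)$ as $p\to\bar x$ in $\mathcal M$.

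Now take any $-g\in N_C(\bar x)$ and $\tau>0$. Every atom minimizes $\langle g,\cdot\rangle$, so $(\bar x,g+\tau\bar d)$ is simple with the same atoms and the same map $\Phi$. Hence $-(g+\tau\bar d)$ lies in the inner limit too. Letting $\tau\downarrow0$ gives inner semicontinuity of $N_C$ along $\mathcal M$. Outer semicontinuity holds by convexity.

Suppose instead that $\nu>n$, so $T=\bar d^\perp$. For $u\in T$ near $\mathrm P_T(\bar x)$, consider the equations
$$\nabla\Phi(\zeta)^*(\bar d+\eta)=0,\qquad\mathrm P_T(\Phi(\zeta))=u,$$
in the unknowns $\zeta$ and $\eta\in T$. Their derivative at $(\bar\zeta,0)$ is
$$(\dot\zeta,\dot\eta)\mapsto(H\dot\zeta+L^*\dot\eta,\ L\dot\zeta),$$
where $H$ is the Hessian of $\langle\bar d,\Phi(\cdot)\rangle$. Since $\bar d\perp T_i$, the mixed terms vanish and $\langle H\dot\zeta,\dot\zeta\rangle=\sum\lambda_i\langle H_i\dot z_i,\dot z_i\rangle$ with each $H_i$ positive definite.

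A vector in the kernel of this derivative satisfies $\langle H\dot\zeta,\dot\zeta\rangle=0$, so all $\dot z_i=0$. Then $\dot\mu=0$ by affine independence, and $\dot\eta=0$ because $L$ has range $T$. The implicit function theorem therefore gives a smooth solution $(\zeta(u),\eta(u))$.

By (3), the smooth graph $u\mapsto\Phi(\zeta(u))$ lies in $\partial C$. By invariance of domain it is a neighbourhood of $\bar x$ in $\partial C$. Along it $N_C$ is the outward normal ray, which gives partial smoothness and nondegeneracy. □

We can now prove our identification result.

**Theorem 2.9 (Identification with $s+1$ subproblems)** *Let $(\bar x,\bar d)$ be either sharp, or simple with $\nu\le n$, and let $s=\dim F(\bar d)$. Suppose $x_k\in C$ and $(x_k,d_k)\to(\bar x,\bar d)$. Let $p_k$ be the output of Procedure 2.5 on the input $(x_k,d_k)$. Then $p_k$ identifies the active manifold, and for all large $k$ the procedure solves at most $s+1$ subproblems.*

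**Proof:** The gap $\gamma_k=\langle d_k,x_k\rangle-\min_C\langle d_k,\cdot\rangle$ tends to $0$. As $|p_k-x_k|\le\gamma_k^{1/3}$, we have $p_k\to\bar x$. Every query lies within $\gamma_k^{2/3}$ of $d_k$, so the queries tend to $\bar d$ uniformly. Take $k$ large and drop the subscript.

*Sharp case.* By (2) all the $v_j$ lie in $F$, so by Lemma 2.6 there are at most $s+1$ of them. If $\gamma=0$, then $p=x\in F(d)\subseteq F$. Otherwise $p$ lies in some $V_j$. In both cases $p$ belongs to the affine hull of $F$ and is near $\bar x\in\operatorname{rint}F$. Hence $p\in\operatorname{rint}F$.

*Simple case.* If $\gamma=0$, then $p=x$ is a convex combination of the $a_i(d)$ with weights near $\lambda$, and Lemma 2.8 applies. So let $\gamma>0$.

By Lemma 2.7 each $v_j$ equals $a_i(g_j)$ for some $i$, and for this $i$,
$$|v_j-a_i(d)|\le K\gamma^{2/3}. \tag{4}$$
Fix $\beta>0$ such that $\bar x$ is at distance at least $3\beta$ from the affine hull of each nonempty proper subset of the atoms. Suppose $j<s$ and $v_0,\dots,v_j$ lie in distinct patches. They are then close to distinct atoms, so $|x-q_j|\ge2\beta$. The procedure continues, and Lemma 2.6 gives $\operatorname{dist}(v_{j+1},V_j)\ge\beta$. By (4), $v_{j+1}$ lies in a new patch. By induction, $v_0,\dots,v_s$ contain one point from each patch.

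It remains to see that the procedure now stops. Write $x$ as a convex combination $\sum\theta_lb_l$ of points of $\mathcal A$, and let $b_l'$ be a nearest point to $b_l$ among the $a_i(d)$. Lemma 2.7(ii) gives
$$\Big|x-\sum\theta_lb_l'\Big|^2\le\sum\theta_l|b_l-b_l'|^2\le\gamma/c.$$
Combining this with (4), and using that $\gamma$ is small, we obtain
$$|x-q_s|\le(\gamma/c)^{1/2}+K\gamma^{2/3}\le\gamma^{1/3}.$$
So $p=q_s$ is an affine combination of one point of $\mathcal A$ near each atom. Since $p$ is near $\bar x$, its weights are near $\lambda$. Lemma 2.8 completes the proof. □

**Corollary 2.10 (Polyhedral case)** *At a nondegenerate pair of a polytope, along any feasible sequence converging to that pair, Procedure 2.5 identifies the active manifold $\mathcal M$ and eventually solves at most $\dim\mathcal M+1$ linear programs per iterate.*

**Proof:** Combine Example 2.2 with Theorem 2.9. □

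For a strict critical point, Theorem 2.9 gives $p_k=\bar x$ after one subproblem, as in [1].

## 3 Two Lower Bounds

A *linear scheme* is a deterministic rule of the following kind. At iteration $k$ it receives $(x_k,d_k)$. It then chooses finitely many *queries* $g$, one at a time, and receives as the *answer* to each a minimizer of $\langle g,\cdot\rangle$ over the generating set. Finally it outputs any point $p_k\in\mathbf R^n$. Its choices may depend on everything it has received, but it has no other access to the set.

A scheme is *memoryless Borel* if its choices at iteration $k$ are Borel functions of $k$, $(x_k,d_k)$ and the answers of that iteration. Procedure 2.5 is such a scheme.

A scheme designed for a single instance could simply output $\bar x$, so a lower bound must allow some uncertainty in the set. Fix a simple pair $(\bar x,\bar d)$ for $\mathcal A$, and put
$$y=\bar x-\bar d,\qquad f(x)=\tfrac12|x-y|^2,\qquad\bar x_\Psi=\mathrm P_{C_\Psi}(y).$$
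Then $\bar x_\Psi$ minimizes $f$ over $C_\Psi$, depends continuously on $\Psi$, and equals $\bar x$ for $\Psi=\mathrm{id}$. By Lemma 2.7(iii), for small $\Psi$ the pair $(\bar x_\Psi,\nabla f(\bar x_\Psi))$ is simple with the same $s$ and $\nu$.

We say a scheme is *defeated* if, for every integer $\ell\ge2$ and every small $\varepsilon>0$, there are

- a deformation with $\|\Psi-\mathrm{id}\|_{\mathcal C^\ell}<\varepsilon$,
- points $x_k\in C_\Psi$ converging to $\bar x_\Psi$, and
- correct answers over $\Psi(\mathcal A)$,

such that, with $d_k=\nabla f(x_k)$, the outputs do not identify the active manifold of $C_\Psi$ at $\bar x_\Psi$. The scheme may be designed with full knowledge of $\mathcal A$ and $f$. When $\nu\le n$, Theorem 2.9 applies to every small deformation, so Procedure 2.5 is not defeated.

**Theorem 3.1 ($s$ subproblems are too few)** *At a simple pair with $\nu\le n$, every memoryless Borel scheme making at most $s$ queries per iteration is defeated.*

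**Proof:** Take disjoint bounded open sets $B_i\supset\mathcal A_i$, and smooth functions $\phi_i$ with compact support in $B_i$ and equal to $1$ near $\mathcal A_i$. For $\xi=(\xi_0,\dots,\xi_s)$ in a small ball of $(\mathbf R^n)^{s+1}$, put
$$\Psi_\xi(b)=b+\sum\phi_i(b)\xi_i.$$
This deformation maps each $B_i$ onto itself. By Lemma 2.8, the active manifold of $C_{\Psi_\xi}$ is locally contained in
$$\mathcal M_\xi=\Big\{\sum\mu_l(\psi_l(z_l)+\xi_l):z_l\in Z_l,\ \mu_l>0,\ \sum\mu_l=1\Big\}.$$
Answer each query with the lexicographically smallest minimizer, which is a Borel function of $g$ and $\xi$.

Fix $k$ and $x\in\mathbf Q^n$, and let $d=\nabla f(x)$. Let $p^i(\xi)$ be the output obtained when the queries are answered over $\Psi_\xi(\mathcal A)\setminus B_i$ instead. This is a Borel function that does not depend on $\xi_i$. In the true run there are at most $s$ answers, so some $B_i$ contains none of them. For that $i$ the two runs coincide, and the output is $p^i(\xi)$.

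If $p^i(\xi)\in\mathcal M_\xi$, then for some $(z,\mu)$,
$$\xi_i=\mu_i^{-1}\Big(p^i(\xi)-\sum_{l\ne i}\mu_l(\psi_l(z_l)+\xi_l)\Big)-\psi_i(z_i).$$
With the other $\xi_l$ fixed, the right side is a smooth function of $\nu-1<n$ variables, so its image is a null set. The event $p^i(\xi)\in\mathcal M_\xi$ is Borel, because the graph of $\xi\mapsto\mathcal M_\xi$ is $\sigma$-compact. By Fubini's theorem it is null.

Choose $\xi$ outside the countable union of these null sets over $i$, $k$ and $x$. Choose rational points $x_k\in\operatorname{int}C_{\Psi_\xi}$ converging to $\bar x_{\Psi_\xi}$. Then $p_k\notin\mathcal M_\xi$ for every $k$. □

Taking $\mathcal A$ to be the vertex set of a simplex shows that the count in Corollary 2.10 is optimal among such schemes for each $\dim\mathcal M<n$.

When $\nu>n$, the spaces whose sum is $T$ are dependent. A slight tilt of one tangent space then makes a given boundary point interior, and we show that such tilts can be hidden from the scheme.

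**Theorem 3.2 (No finite number suffices)** *At a simple pair with $\nu>n$, every linear scheme is defeated. Indeed, the instance can be chosen so that, for some neighbourhood $W$ of $\bar x_\Psi$, no output lies in $W\cap\partial C_\Psi$.*

**Proof:** *Step 1: a dependent tangent space.* The dimensions of the summands of $T$ add to $\nu-1>\dim T$, so the sum is not direct. After relabelling the atoms, we have
$$T_0\cap T'\ne\{0\},\qquad\text{where }T':=\operatorname{span}\{a_i-a_0\}+T_1+\dots+T_s. \tag{5}$$
In particular $m_0\ge1$ and $s\ge1$.

By Lemma 2.8, $N_C(\bar x)$ is a ray. Hence, by compactness, the unit normals to $C_\Psi$ at boundary points $p$ tend to $-\bar d/|\bar d|$ as $(p,\Psi)\to(\bar x,\mathrm{id})$. Lemma 2.7(iii) then shows that, for $(p,\Psi)$ near $(\bar x,\mathrm{id})$, the point $p$ belongs to a simple pair. Property (5) persists at these pairs, since
$$\dim(T_0\cap T')=m_0+\dim T'-(n-1)$$
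and $\dim T'$ cannot drop under small perturbations.

So we may fix an open neighbourhood $W$ of $\bar x$, and decrease $\varepsilon$, so that the following holds whenever $\|\Psi-\mathrm{id}\|_{\mathcal C^2}<\varepsilon$. The map $\Psi$ is a diffeomorphism, $\bar x_\Psi\in W$, and every $p\in W\cap\partial C_\Psi$ belongs to a simple pair that has atoms $b_i\in\Psi(\mathcal A_i)$ and satisfies (5).

*Step 2: hidden moves.* We run the scheme while changing $\Psi$, starting from the identity. For the current $\Psi$, write $Q=\Psi(\mathcal A_0)$ and let $G(g)$ be the set of minimizers of $\langle g,\cdot\rangle$ over $\Psi(\mathcal A)$. A zero query is answered by $a_1$, which will never move, and we ignore such queries below. We maintain this invariant:

> (I) The answer to each past query $g$ lies in $G(g)$. If $G(g)$ meets $Q$, then it is a single point. Past queries with the same answer in $Q$ are positive multiples of one another.

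A *move* at $v\in Q$ replaces $\Psi$ by $(\mathrm{id}+\tau h)\circ\Psi$ with $\tau>0$ small. Here $h$ is supported in a closed ball about $v$ of radius at most $1$. The ball is chosen to miss $a_1$, and to miss $G(g)$ for every past query $g$ not answered by $v$. This is possible by (I). If $v$ is a past answer, we also require $h(v)=0$, and $\langle g,h\rangle\equiv0$ for the queries $g$ that it answered.

For small $\tau$, a move leaves every past set $G(g)$ unchanged and fixes it pointwise. Indeed, if $g$ was answered by $v$, then the values of $\langle g,\cdot\rangle$ are unchanged. For the other queries, the points that move exceed the minimum by a positive margin. As the move is a bijection, it preserves (I).

Let $\phi$ denote a smooth nonnegative function supported in the ball. We use two kinds of move.

*Push.* Suppose $g\ne0$ and $v\in G(g)\cap Q$ is not a past answer. Take $h=-\phi g$, where $\phi$ attains its maximum only at $v$. Afterwards $G(g)$ consists of the image of $v$ alone.

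*Tilt.* Suppose $g\ne0$ is not a positive multiple of a past query, $v\in G(g)\cap Q$, and $t\ne0$ is tangent to $\Psi(\mathcal A)$ at $v$. If $v$ answered a query $g'$, then $g$ is not a negative multiple of $g'$ either, since $C_\Psi$ has interior. By (I) we can therefore choose $w$ orthogonal to all queries answered by $v$, with $\langle g,w\rangle\ne0$. Take
$$h(b)=\phi(b)\langle t,b-v\rangle w,\qquad\text{with }\phi=1\text{ near }v.$$
This fixes $v$ and sends each tangent vector $t'$ at $v$ to $t'+\tau\langle t,t'\rangle w$.

We take the $j$th move so small that it changes $\Psi$ by less than $2^{-j-1}\varepsilon$ in $\mathcal C^{\ell+j}$. We also *settle* certain points. A point may be settled when it is at some distance $\delta>0$ from the current $\partial C_\Psi$, and we then require all later moves to total at most $\delta/2$ in the uniform norm. A settled point thus stays interior, or stays exterior, even in the limit. Only finitely many such allowances are in force at any time, and each move can be made to use at most half of what remains of each.

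*Step 3: running the scheme.* At the start of iteration $k$, choose $x_k\in\operatorname{int}C_\Psi$ within $1/k$ of the current $\bar x_\Psi$, and settle it.

Suppose the scheme makes a query $g$. If $g$ is a positive multiple of a past query, repeat the answer. Otherwise proceed in two stages.

- If $G(g)\cap Q$ contains a past answer $v$, tilt at $v$ with any nonzero tangent $t$. Since $\langle g,t\rangle=0$, the new tangent $t+\tau|t|^2w$ is not orthogonal to $g$. The minimum of $\langle g,\cdot\rangle$ thus falls strictly, and no past answer attains it.
- Now $G(g)\cap Q$ contains no past answer. If it is empty, answer with any point of $G(g)$. If not, push at one of its points and answer with the image.

In each case (I) holds with the new query included.

Suppose the scheme outputs $p\in W\cap\partial C_\Psi$. Let $(p,g)$ be the simple pair of Step 1, with atoms $b_i$, and take $0\ne t\in T_0\cap T'$ for this pair. The set $G(g)$ meets $Q$ and has at least two points, so by (I) $g$ is not a positive multiple of a past query. Tilt at $b_0$ with this $t$, using a ball that also misses $b_1,\dots,b_s$.

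All the $b_i$ are fixed, so $p$ remains in $C_\Psi$. Consider the sum of $T'$ and the new tangent space at $b_0$. It contains $t$ and $t+\tau|t|^2w$, hence $w$, and hence $T_0$. As $T_0+T'=g^\perp$ and $\langle g,w\rangle\ne0$, this sum is $\mathbf R^n$. A linear function minimized over $C_\Psi$ at $p$ is minimized at every $b_i$, so it vanishes on this sum. Thus $p$ is now an interior point.

Every output in $W$ is therefore off the boundary, possibly after one tilt, and we settle it.

*Step 4: the limit.* The deformations converge with all derivatives to a deformation $\Psi$ with $\|\Psi-\mathrm{id}\|_{\mathcal C^\ell}<\varepsilon$. Each answer is a minimizer at all later stages, and so also over the limit $\Psi(\mathcal A)$. We have thus constructed a valid run of the scheme on $C_\Psi$. In particular every iteration ends, since otherwise the scheme would make infinitely many queries in one iteration on this set.

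The settled inputs $x_k$ lie in $C_\Psi$, and they converge to $\bar x_\Psi\in W$ by continuity of the projection. No output lies in $W\cap\partial C_\Psi$. By Lemma 2.8 the outputs do not identify the active manifold. □

## 4 Three Examples

The two failures exhibited in [12] turn out to differ in kind. The first is repaired by one more linear subproblem.

**Example 4.1 (Repairing the false positive)** As in [12, Ex 3.1], let $C=[-1,1]^2$, $x_k=(1,1/k)$ and $d_k=(-1,1/k)$. The first subproblem returns the corner $v_0=(1,-1)$, with $\gamma=(k+1)/k^2$. The second query is $(-1,\ 1/k-\gamma^{2/3})$. Its last entry is negative, so $v_1=(1,1)$. The procedure returns $(1,1/k)$, which lies on the active manifold for $k\ge2$. □

The second cannot be repaired by any linear scheme, even after the set is made compact.

**Example 4.2 (The false negative persists)** Let $\mathcal A\subset\mathbf R^2$ be the union of the unit circles about $(0,0)$ and $(0,-2)$. Its convex hull is the set of [12, Ex 3.2] with the unbounded end rounded off. The pair $\bar x=(1,-1)$, $\bar d=(-1,0)$ is simple, with $\nu=4>2$. By Theorem 3.2 every linear scheme is defeated, although the active manifold is a line segment, as in Example 4.1. □

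**Example 4.3 (Cone and cylinder)** Let $S$ be the unit circle in the first two coordinates of $\mathbf R^3$, and let $e=(0,0,1)$.

For the cone generated by $\mathcal A=S\cup\{e\}$, the pair $\bar x=(\frac12,0,\frac12)$, $\bar d=(-1,0,-1)$ is simple with $\nu=3$. Two linear subproblems identify the side of this cone and of every small deformation of it.

For the cylinder generated by $\mathcal A=S\cup(S+e)$, the pair $\bar x=(1,0,\frac12)$, $\bar d=(-1,0,0)$ is simple with $\nu=4$. Every linear scheme is defeated. □

Theorem 3.2 depends on the subproblems being posed over the whole set. If a box constraint may be added, in the spirit of [16], then two linear objectives suffice under the hypotheses of Theorem 1.1, for compact $C$ and feasible iterates.

To see this, compute $\gamma$ as in Procedure 2.5, and let $p$ minimize $\langle d,\cdot\rangle$ over the points of $C$ with $|p-x|_\infty\le\sqrt\gamma$. If $\gamma>0$, there is a normal $z$ to the box at $p$ with $-(d+z)\in N_C(p)$, and
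$$\sqrt\gamma\,|z|_1=\langle z,p-x\rangle\le\langle d,x-p\rangle\le\gamma.$$
If $\gamma=0$, take $z=0$. Then $(p_k,d_k+z_k)\to(\bar x,\bar d)$, and $p_k$ solves the proximal subproblem with these data. Theorem 1.1 gives $p_k\in\mathcal M$ for large $k$.

We have not treated randomized schemes, or pairs that are neither sharp nor simple. The main example of the latter is a singular matrix of rank at least two in the set of positive semidefinite matrices with unit trace.

## References

[1] F. Al-Khayyal and J. Kyparisis. Finite convergence of algorithms for nonlinear programs and variational inequalities. *J. Optim. Theory Appl.*, 70(2):319–332, 1991.

[2] I. M. Bomze, F. Rinaldi, and D. Zeffiro. Active set complexity of the away-step Frank–Wolfe algorithm. *SIAM J. Optim.*, 30(3):2470–2500, 2020.

[3] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 31(5):1340–1359, 1993.

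[4] J. V. Burke and J. J. Moré. Exposing constraints. *SIAM J. Optim.*, 4(3):573–595, 1994.

[5] Q. Denoyelle, V. Duval, G. Peyré, and E. Soubies. The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy. arXiv:1811.06416.

[6] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15(5):1315–1355, 2015.

[7] J. Edmonds, L. Lovász, and W. R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2(3):247–274, 1982.

[8] D. Garber. Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558.

[9] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

[10] J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Program.*, 35:110–119, 1986.

[11] J. Halbey, K. Welzel, and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

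[12] W. L. Hare. A proximal method for identifying active manifolds. Preprint, April 2006.

[13] W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 11(2):251–266, 2004.

[14] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 13(3):702–725, 2002.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[16] C. Oberlin and S. J. Wright. Active set identification in nonlinear programming. *SIAM J. Optim.*, 17(2):577–605, 2006.

[17] J. Saunderson and V. Chandrasekaran. Terracini convexity. arXiv:2010.00805.

[18] M. Walter. Face dimensions of general-purpose cutting planes for mixed-integer linear programs. arXiv:2011.06076.

[19] P. Wolfe. Finding the nearest point in a polytope. *Math. Program.*, 11:128–149, 1976.
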